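\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathds{E}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Unobserved Choice Sets with Persistent Tastes:\\ Optimal Panel Lengths for Partial Identification and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete choice panels in which choice sets and tastes are both unobserved, persistent, and arbitrarily dependent. We assume that choices are i.i.d.\ over time given the two, and that every considered alternative is chosen with probability at least $\eps\le 1/(2Y)$, where $Y$ is the number of alternatives. No finite panel point identifies the distribution of choice sets in every population. The shortest panel that always determines it within $\delta\le1/2$ in total variation has length of order $(\sqrt{Y}+\log(1/\delta))/\sqrt{\eps}$. At a fixed accuracy, the probability of a given choice set $D$ takes order $|D|^{1/4}/\sqrt{\eps}$ periods. For large $Y$ and $\eps=1/(2Y)$, the share of consumers who consider everything is thus tightly bounded by a panel in which nobody can be seen choosing everything. We also give finite-sample confidence intervals and, for samples exponentially large in $Y$, the order of the shortest panel that allows estimation of the whole distribution.
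\end{abstract}

\section{Introduction}

This paper asks how many repeated choices are needed to tell what decision makers (DMs) do not consider from what they persistently dislike. Each DM has a latent choice set and a latent taste type, both fixed over time. Types may be continuous, of any dimension, and correlated with choice sets. We make two substantive assumptions. Given the choice set and the type, choices are i.i.d.\ over time. And every considered alternative is chosen with probability at least $\eps\le1/(2\kappa)$, where $\kappa$ bounds the size of choice sets and may equal the number of alternatives $Y$.

Panel data are informative about choice sets because a stable choice set makes choices dependent over time. Stable tastes do the same. A consumer who always buys one brand may ignore the others, or she may simply like that brand. With both forces present, the distribution of choice sets is in general only partially identified. We find, up to constant factors, the shortest panel that guarantees an identified set of a given width. At any fixed width $\delta\le1/2$, the answers are as follows.

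\begin{center}
\begin{tabular}{lc}
\hline\hline
Object of interest & Necessary and sufficient order of $T$\\
\hline
Probability that a given alternative is considered & $\eps^{-1/2}$\\
Probability of a given choice set $D$ & $|D|^{1/4}\eps^{-1/2}$\\
Whole distribution of choice sets & $\kappa^{1/2}\eps^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The first row follows from a known argument. The other two are our main results, and they need no rank or sparsity condition. In comparison, waiting until a DM has chosen everything she considers can take order $\eps^{-1}\log\kappa$ periods.

Intuitively, $T$ periods reveal the population mean of every polynomial of degree $T$ in individual choice probabilities. Counting the DMs who never choose an alternative uses the polynomial $(1-s)^T$, which separates $s=0$ from $s\ge\eps$ only if $T$ is of order $1/\eps$. A Chebyshev polynomial does so at degree $1/\sqrt\eps$. The difficulty is to treat many alternatives at once, since multiplying such polynomials adds their degrees. We show that one can do much better because choice probabilities sum to one. Any property of the choice set that is close to a polynomial of degree $r$ in the consideration indicators can be learned from order $\sqrt{r/\eps}$ periods.

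These polynomials also yield estimators and confidence intervals that are valid in finite samples. When choice sets are unrestricted and the number of DMs $n$ is exponentially large in $Y$, estimating their distribution at a fixed accuracy takes a panel of order $\sqrt{Y/\eps}+Y/(\eps\log n)$, and no shorter one works.

The closest paper is Aguiar and Kashaev (2021). They point identify the joint distribution of choice sets and choices under a linear independence condition, which holds if $T\ge2Y+1$, or if $T\ge3$ and choice sets are suitably sparse. Their choices are independent over time, or Markov, given the choice set and covariates. This excludes persistent taste differences among DMs with the same choice set. They use the bound $\eps$ for estimation and leave inference open. The two models are not nested, since their baseline model lets choice probabilities change freely over time. Chib and Shimizu (2025) estimate a logit model with both consideration sets and normal random effects. They prove consistency for its parameters only without random effects, and leave open what panel length is needed with them. We answer a nonparametric version of that question. Crawford et al.\ (2021) and Barseghyan et al.\ (2021) focus on preference parameters, and Abaluck and Adams-Prassl (2021) identify consideration from demand responses to product characteristics.

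Errors that fall exponentially in $T$ are familiar for average effects in nonlinear panels (Chernozhukov et al., 2013; Davezies et al., 2021; Beyhum et al., 2026). Our question requires matching upper and lower bounds as the number of alternatives grows. For this we borrow from two other literatures. The Chebyshev argument for one alternative appears in work on support size estimation (Wu and Yang, 2019). The exponent $1/4$ first arose in complexity theory, for polynomials that decide whether a list contains every symbol of an alphabet. Sherstov (2018) proved that upper bound, and Bun et al.\ (2020) matched it up to logarithmic factors. Frequencies in that problem lie on a grid, which Sherstov's construction uses. Choice probabilities do not, so we need a different construction. Our lower bound adapts the method of Bun et al.\ (2020) and, in our setting, loses no logarithmic factor. Other borrowed ideas are credited where they are used.

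Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} gives the identification results, Section~\ref{sec:est} treats estimation and inference, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{app}.

\section{Model}\label{sec:model}

\subsection{Choice Sets and Persistent Tastes}

The alternatives are $\Y=\{1,\dots,Y\}$. A DM draws a nonempty choice set $\bD\subseteq\Y$ and a type $\bth$ once.\footnote{Random objects are in bold. The analysis is conditional on time-invariant covariates. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript, as in $c_\delta$, lists what else a constant may depend on.} In each period $t=1,\dots,T$, she picks the alternative $\by_t\in\bD$ that maximizes a random utility function $\mathbf{u}_t$ without ties.

\begin{assumption}[Observables]\label{a:obs}
The distribution of $(\by_1,\dots,\by_T)$ is known.
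\end{assumption}

\begin{assumption}[Stationary Shocks]\label{a:iid}
Given $(\bD,\bth)$, the utilities $\mathbf{u}_1,\dots,\mathbf{u}_T$ are i.i.d.
\end{assumption}

The joint distribution of $\bD$ and $\bth$ is unrestricted. Let $\bff(y)=\PP(\by_t=y\mid\bD,\bth)$ be the DM's own choice probabilities.

\begin{assumption}[Minimal Choice Probability]\label{a:floor}
For a known integer $\kappa\in\{2,\dots,Y\}$ and a known $\eps\in(0,1/(2\kappa)]$, with probability one, $|\bD|\le\kappa$ and $\bff(y)\ge\eps$ for all $y\in\bD$.
\end{assumption}

Setting $\kappa=Y$ allows every choice set. Some lower bound on choice probabilities is needed: Lemma~\ref{lem:one} below shows that, as $\eps\to0$, a panel of any fixed length can be uninformative. Proposition~\ref{prop:search} allows the bound to fail for part of the population.

\medskip\noindent\textbf{Example 1.} Let $\mathbf{u}_t(y)=\boldsymbol\alpha_y+\boldsymbol\xi_{y,t}$, where $\bth=(\boldsymbol\alpha_y)_{y\in\Y}$ collects household-specific brand effects. The shocks are i.i.d.\ type I extreme value and independent of $(\bD,\bth)$. Then $\bff(y)$ is proportional to $\exp(\boldsymbol\alpha_y)$ on $\bD$. If the brand effects of a household differ by at most $a$, then Assumption~\ref{a:floor} holds with $\kappa=Y$ and $\eps=e^{-a}/(2Y)$.

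\subsection{Identified Sets}

Write $D(f)$ for the support of a probability vector $f$, and $f(A)=\sum_{y\in A}f(y)$. Let $\Delta$ be the set of $f$ such that $|D(f)|\le\kappa$ and $f\ge\eps$ on $D(f)$. Under our assumptions, $\bff\in\Delta$ and $\bD=D(\bff)$. A \emph{population} is a distribution $\mu$ on $\Delta$. It implies
\[
\PP(\by_1=y_1,\dots,\by_T=y_T)=\int\prod_{t=1}^Tf(y_t)\,d\mu(f),\qquad m_\mu(D)=\mu(\{f:D(f)=D\}).
\]
Every population is generated by the logit model of Example~1 with $\boldsymbol\alpha_y=\log\bff(y)$ on $\bD$. Hence, knowing the distribution of the shocks would not weaken our lower bounds.

Two populations are \emph{$T$-equivalent} if they imply the same distribution of $T$ choices. For a function $\varphi:2^\Y\to[0,1]$, the worst-case width of the identified set for $\E\varphi(\bD)$ is
\[
W_T(\varphi)=\sup\Big\{\Big|\sum_D\varphi(D)\big(m_\mu(D)-m_{\mu'}(D)\big)\Big|:\ \mu\text{ and }\mu'\text{ are $T$-equivalent}\Big\}.
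\]
Similarly, $W_T=\sup_\varphi W_T(\varphi)$ is the worst-case diameter of the identified set for $m$ in the total variation distance $\frac12\sum_D|m(D)-m'(D)|$. The required panel lengths are
\[
T^*(\varphi,\delta)=\min\{T:W_T(\varphi)\le\delta\},\qquad T^*(\delta)=\min\{T:W_T\le\delta\}.
\]
For given data, the sharp bounds on $\E\varphi(\bD)$ solve linear programs in $\mu$ (see Honor\'e and Tamer, 2006; Scheid et al., 2026). They are at most $W_T(\varphi)$ apart, and may be closer. The following standard duality is our starting point.

\begin{lem}\label{lem:dual}
$W_T(\varphi)=2\min_P\max_{f\in\Delta}|P(f)-\varphi(D(f))|$, where $P$ ranges over polynomials of degree at most $T$.
\end{lem}

\section{Identification}\label{sec:id}

\subsection{The Distribution of Choice Sets}

We begin with the one-dimensional benchmark.

\begin{lem}\label{lem:one}
Suppose Assumptions~\ref{a:obs}--\ref{a:floor} hold.
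\begin{enumerate}
\item[(i)] If $\varphi(D)=\one(D\subseteq S)$ for some $S$, then $W_T(\varphi)\le4e^{-2T\sqrt\eps}$.
\item[(ii)] If $|\varphi(D\cup\{y\})-\varphi(D)|=1$ for some $y$ and some $D$ with $1\le|D|<\kappa$, then $W_T(\varphi)\ge e^{-4T\sqrt\eps}$.
\end{enumerate}
\end{lem}

Both parts apply to $\PP(y\notin\bD)$, which gives the first row of the table. Part (ii) also shows that no finite panel point identifies $m$ in every population. Our first main result concerns the whole distribution.

\begin{thm}\label{thm:whole}
Suppose Assumptions~\ref{a:obs}--\ref{a:floor} hold. For every $\delta\in(0,1/2]$,
\[
c\,\frac{\sqrt\kappa+\log(1/\delta)}{\sqrt\eps}\le T^*(\delta)\le\frac{34\sqrt\kappa+9\log(1/\delta)}{\sqrt\eps}.
\]
Moreover, $W_T\ge1-\delta$ whenever $T\le c_\delta\sqrt{\kappa/\eps}$.
\end{thm}

Theorem~\ref{thm:whole} describes two regimes. Well below $\sqrt{\kappa/\eps}$ periods, two populations with almost disjoint distributions of choice sets can generate identical data. Well above it, the identified set shrinks exponentially in $T\sqrt\eps$. The number of alternatives matters only through $\kappa$.

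The upper bound is constructive. It also recovers choices within choice sets, and it tolerates violations of Assumption~\ref{a:floor}.

\begin{prop}\label{prop:search}
Suppose Assumptions~\ref{a:obs} and~\ref{a:iid} hold, and the requirements of Assumption~\ref{a:floor} fail for a share $\tau$ of DMs. Let $\delta\in(0,1)$ and $T\ge(34\sqrt\kappa+9\log(1/\delta))/\sqrt\eps$. Then there is a random set $\mathbf S\subseteq\bD$ with $\PP(\mathbf S\ne\bD)\le\delta+\tau$ such that the distribution of $(\mathbf S,\by_t)$ is a known linear function of the distribution of observed choices.
\end{prop}

The set $\mathbf S$ is the outcome of a fictitious search through the DM's choice set. When $j$ considered alternatives remain undiscovered, their total probability is at least $j\eps$. Finding one of them uses up a degree of order $1/\sqrt{j\eps}$, and these costs sum to order $\sqrt{\kappa/\eps}$. The researcher cannot run this search for any one DM, but she can compute the population distribution of its outcome.\footnote{The construction is a polynomial version of repeated quantum search (Boyer et al., 1998; Beals et al., 2001). The proof does not rely on that literature.}

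\subsection{Features of Choice Sets and Full Consideration}

Many questions concern one feature of $m$. Let $1_S\in\{0,1\}^Y$ be the indicator vector of $S$. Following Nisan and Szegedy (1994), define the \emph{approximate degree} $\deg_\delta(\varphi)$ as the least degree of a multilinear polynomial $p$ with $|p(1_S)-\varphi(S)|\le\delta$ for all $S$ of size at most $\kappa$. It does not involve preferences or $\eps$. By M\"obius inversion, it is at most $\kappa$.

\begin{thm}\label{thm:general}
Suppose Assumptions~\ref{a:obs}--\ref{a:floor} hold. For every $\varphi:2^\Y\to[0,1]$ and $\delta\in(0,1/2]$, we have $W_T(\varphi)\le3\delta$ whenever
\[
T\ge C\,\frac{\sqrt{\deg_\delta(\varphi)}+\log(1/\delta)}{\sqrt\eps}.
\]
\end{thm}

This bound need not be tight for every $\varphi$. It does lead to the exact order for the probability of a single choice set.

\begin{thm}\label{thm:set}
Suppose Assumptions~\ref{a:obs}--\ref{a:floor} hold. Let $1\le|D_0|\le\kappa$ and $\varphi(D)=\one(D=D_0)$. For every $\delta\in(0,1/2]$,
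\[
c\,\frac{|D_0|^{1/4}}{\sqrt\eps}\le T^*(\varphi,\delta)\le C_\delta\frac{|D_0|^{1/4}}{\sqrt\eps}.
\]
\end{thm}

Take $D_0=\Y$, $\kappa=Y$, and $\eps=1/(2Y)$. The share of DMs who consider all brands is then determined, to any fixed accuracy, by order $Y^{3/4}$ periods. For large $Y$, every DM in such a panel buys a vanishing fraction of the brands, while the whole distribution requires order $Y$ periods. This is a statement about population data. The samples needed to exploit it may be very large.

\subsection{Sparse Choice Sets}

Aguiar and Kashaev (2021) emphasize a trade-off between the number of choice sets and the length of the panel. Sparsity remains useful with persistent tastes. The sets need not be known or have any particular shape.

\begin{prop}\label{prop:sparse}
Suppose Assumptions~\ref{a:obs}--\ref{a:floor} hold. If two $T$-equivalent populations each have at most $d$ choice sets, then their distributions of choice sets are within $(4d)^{\log_2(4d)}e^{-2T\sqrt\eps}$ in total variation.
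\end{prop}

Thus, order $(\log d)^2/\sqrt\eps$ periods suffice at a fixed accuracy. For $4\le d\le2^\kappa$, Theorem~\ref{thm:whole} applied to $\lfloor\log_2d\rfloor$ alternatives shows that order $\sqrt{\log d}/\sqrt\eps$ periods are necessary. We do not determine the exact power of $\log d$.

\subsection{Relaxing Stationarity}

Choice probabilities may change over time, for instance with prices. What matters is whether the form of the change is known.

\begin{prop}\label{prop:time}
Suppose that, given $(\bD,\bth)$, choices are independent with probabilities $\bff_1,\dots,\bff_T$ supported on $\bD$.
\begin{enumerate}
\item[(i)] Let $\bff_t(y)$ be proportional to $w_t(y)\bff(y)$, where $\bff\in\Delta$ has support $\bD$ and the weights $w_t(y)\in[\underline w,1]$ are known, with $\underline w>0$. Then the identified set for $\E\varphi(\bD)$ has width at most $W_{\lfloor\underline wT/2\rfloor}(\varphi)+2e^{-\underline wT/8}$.
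\item[(ii)] If it is only known that each $\bff_t$ lies in $\Delta$ and has support $\bD$, then the worst-case width for $\PP(y\in\bD)$ is at least $(1-2\eps)^T$.
\end{enumerate}
\end{prop}

Part (ii) shows that the square root in $1/\eps$ is lost when time variation is unrestricted.

\medskip\noindent\textbf{Example 1 (continued).} Add $x_{y,t}'\beta$ to the utility and condition on a bounded path of strictly exogenous covariates. Suppose $\beta$ is known or identified, for example by the conditional likelihood of Chamberlain (1980), which does not involve $\bD$ or $\bth$. Then part (i) applies with $w_t(y)$ proportional to $\exp(x_{y,t}'\beta)$. At a fixed accuracy, the sufficient panel lengths in Theorems~\ref{thm:whole}--\ref{thm:set} grow by a factor of order $1/\underline w$.

\section{Estimation}\label{sec:est}

We now replace Assumption~\ref{a:obs} by an i.i.d.\ sample of $n$ DMs. Every polynomial of degree at most $T$ in $\bff$ has an unbiased estimator based on the choices of one DM. Our estimators are sample means of such statistics. They involve no preliminary selection of choice sets.

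\begin{prop}\label{prop:ci}
Suppose Assumptions~\ref{a:iid} and~\ref{a:floor} hold. Fix $\varphi$ and $\delta\in(0,1/2]$. Let $r=\max\{1,\deg_\delta(\varphi)\}$ and $\sigma=\sqrt r+\log(1/\delta)$. If $T\ge C\sigma/\sqrt\eps$, then there is a statistic $\mathbf H=H(\by_1,\dots,\by_T)$ such that, in every population,
\[
|\E\mathbf H-\E\varphi(\bD)|\le2\delta,\qquad
\E\mathbf H^2\le V=\exp\Big\{C\Big(r\log\frac{e\kappa}{r}+\sigma^2+\frac{\sigma^2}{\eps T}\Big)\Big\}.
\]
Hence, the interval of half-length $2\delta+\sqrt{V/(\alpha n)}$ around the sample mean of $\mathbf H$ covers $\E\varphi(\bD)$ with probability at least $1-\alpha$, for every $n$ and every population.
\end{prop}

The variance bound falls as the panel grows. For the whole distribution, the resulting trade-off between $n$ and $T$ is optimal. Let $T_n^*(\delta)$ be the least $T$ for which some estimator of $m$ has expected total variation error at most $\delta$ in every population.

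\begin{thm}\label{thm:est}
Suppose Assumptions~\ref{a:iid} and~\ref{a:floor} hold with $\kappa=Y$. Let $\delta\in(0,1/4]$ and $\log n\ge C_\delta Y$. Then
\[
c\left(\sqrt{\frac Y\eps}+\frac{Y}{\eps\log n}\right)\le T_n^*(\delta)\le C_\delta\left(\sqrt{\frac Y\eps}+\frac{Y}{\eps\log n}\right).
\]
\end{thm}

Since $m$ has $2^Y-1$ entries, a sample exponential in $Y$ would be needed even if choice sets were observed. Additional DMs substitute for periods at a logarithmic rate until $\log n$ is of order $\sqrt{Y/\eps}$. Beyond that point, identification is the binding constraint.

\section{Conclusion}\label{sec:concl}

With stationary shocks and a lower bound on choice probabilities, repeated choices separate choice sets from persistent tastes to any desired accuracy. We find the order of the required panel length for the whole distribution of choice sets and for the probability of each set. The results are worst-case statements, and we have not optimized the constants. The exact constants, and the exact dependence on the number of choice sets under sparsity, remain open.

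\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136.
\item Aguiar, V. H. and N. Kashaev (2021). Identification and estimation of discrete choice models with unobserved choice sets. arXiv:1907.04853 (first version 2019).
\item Barseghyan, L., M. Coughlin, F. Molinari, and J. C. Teitelbaum (2021). Heterogeneous choice sets and preferences. \emph{Econometrica} 89.
\item Beals, R., H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf (2001). Quantum lower bounds by polynomials. \emph{Journal of the ACM} 48.
\item Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Boyer, M., G. Brassard, P. H{\o}yer, and A. Tapp (1998). Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46.
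\item Bun, M., R. Kothari, and J. Thaler (2020). The polynomial method strikes back: Tight quantum query bounds via dual polynomials. \emph{Theory of Computing} 16.
\item Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.
\item Chib, S. and K. Shimizu (2025). Scalable estimation of multinomial response models with random consideration sets. arXiv:2308.12470.
\item Crawford, G. S., R. Griffith, and A. Iaria (2021). A survey of preference estimation with unobserved choice set heterogeneity. \emph{Journal of Econometrics} 222.
\item Davezies, L., X. D'Haultf{\oe}uille, and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
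\item Honor\'e, B. E. and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74.
\item H{\o}yer, P., M. Mosca, and R. de Wolf (2003). Quantum search on bounded-error inputs. \emph{Proceedings of ICALP}.
\item Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.
\item Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd ed. Wiley.
\item Scheid, A., J. Wan, G. Aridor, N. Kallus, and A. Bibaut (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.
\item Sherstov, A. A. (2013). Making polynomials robust to noise. \emph{Theory of Computing} 9.
\item Sherstov, A. A. (2018). Algorithmic polynomials. arXiv:1801.04607.
\item \v{S}palek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
\item Wigderson, A. and A. Yehudayoff (2016). Population recovery and partial identification. \emph{Machine Learning} 102.
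\item Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.
\end{list}}

\appendix
\section{Proofs}\label{app}

Throughout, $N=1/\eps\ge2\kappa$ and $L=\log(1/\delta)$. Let $\Ch_k$ be the Chebyshev polynomial of degree $k$. We use the classical inequalities of Chebyshev and V.~Markov (see Rivlin, 1990). If $\psi$ has degree at most $k$ and $|\psi|\le1$ on $[-1,1]$, then
\begin{align}
|\psi(x)|&\le\Ch_k(|x|)=\cosh(k\operatorname{arccosh}|x|)\le|2x|^k\quad\text{for real }|x|\ge1,\label{eq:cheb}\\
|\psi^{(j)}(1)|&\le\Ch_k^{(j)}(1)\le\frac{k^{2j}}{1\cdot3\cdots(2j-1)}\quad\text{for }j\ge1.\label{eq:markov}
\end{align}

\subsection{Proof of Lemma~\ref{lem:dual}}

A monomial of degree $k\le T$ in $f$ is the probability of a given sequence of $k$ choices. Hence, two populations are $T$-equivalent if and only if they give the same mean to all polynomials of degree at most $T$. Let $E$ be the min-max in the lemma. It follows that $W_T(\varphi)\le2E$.

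Conversely, let $E>0$. The set $\Delta$ is compact and $\varphi(D(f))$ is continuous on it. By the Hahn--Banach and Riesz theorems, some signed measure $\nu$ on $\Delta$ of norm one annihilates these polynomials and satisfies $\int\varphi(D(f))\,d\nu=E$. Since $\nu(\Delta)=0$, the measures $2\nu^+$ and $2\nu^-$ are $T$-equivalent populations. Their means of $\varphi$ differ by $2E$. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

\emph{(i).} For $a\in(0,1)$, let $Z_{k,a}(s)=\Ch_k\big(\frac{1+a-2s}{1-a}\big)/\Ch_k\big(\frac{1+a}{1-a}\big)$. The denominator is at least $\frac12\big(\frac{1+\sqrt a}{1-\sqrt a}\big)^k\ge\frac12e^{2k\sqrt a}$. Thus,
\begin{equation}\label{eq:Z}
Z_{k,a}(0)=1,\qquad|Z_{k,a}|\le2e^{-2k\sqrt a}\ \text{ on }[a,1].
\end{equation}
Apply Lemma~\ref{lem:dual} with $P(f)=Z_{T,\eps}(f(\Y\setminus S))$.

\emph{(ii).} Replacing $\varphi$ by $1-\varphi$ if needed, assume $\varphi(D)=1$. Let $f_s$ put mass $s$ on $y$ and spread $1-s$ evenly over $D$. Then $f_s\in\Delta$ for $s\in\{0\}\cup[\eps,1/2]$. Let $P$ attain the error $E=W_T(\varphi)/2$. Then $|P(f_s)|\le E$ on $[\eps,1/2]$ and $P(f_0)\ge1-E$. Since $\frac{1+2\eps}{1-2\eps}\le1+8\eps\le\cosh(4\sqrt\eps)$, inequality \eqref{eq:cheb} gives $1-E\le E\cosh(4T\sqrt\eps)$. Hence, $2E\ge e^{-4T\sqrt\eps}$. \qed

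\subsection{Proof of Proposition~\ref{prop:search}}

Define $A_k$ by
\[
A_k(\sin^2x)=1-\left(\frac{\sin((k+1)x)}{(k+1)\sin x}\right)^2.
\]
The squared ratio is an even polynomial of degree $2k$ in $\cos x$, so $A_k$ is a polynomial of degree $k$. Moreover, $A_k(0)=0$, $0\le A_k\le1$ on $[0,1]$, and $A_k(s)\ge1/2$ if $2/(k+1)^2\le s\le1$.

Fix any probability vector $f$. A \emph{round of order $k$} updates a set $S$ as follows. Let $s=f(\Y\setminus S)$. With probability $1-A_k(s)$, the set is unchanged. Otherwise, one $y\notin S$ is added, each with probability $f(y)A_k(s)/s$. All these probabilities are polynomials of degree at most $k$ in $f$.

Start from $S=\emptyset$ and run stages $j=J,J-1,\dots,0$, where $J=\lfloor\log_4\kappa\rfloor$. Stage $j$ has $n_j=12\cdot4^j+\lceil3L\rceil$ rounds of order $k_j=\lfloor2^{-j}\sqrt{2N}\rfloor$. The final set is contained in $D(f)$. The probability $Q_S(f)$ that it equals $S$ is a polynomial of degree at most
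\[
\sum_{j=0}^Jn_jk_j\le\sqrt{2N}\,(24\sqrt\kappa+6L-10)\le(34\sqrt\kappa+9L)\sqrt N-1.
\]

Let $f\in\Delta$. Initially, fewer than $4^{J+1}$ elements of $D(f)$ are undiscovered. Say that stage $j$ fails if it starts with fewer than $4^{j+1}$ undiscovered elements and ends with at least $4^j$. While at least $4^j$ remain, $s\ge4^j\eps$, so each round adds an element with conditional probability at least $1/2$. Failure requires fewer than $3\cdot4^j$ additions. Its probability is therefore at most
\[
\PP\big(\mathrm{Bin}(n_j,1/2)\le3\cdot4^j\big)\le e^{3\cdot4^j}\Big(\frac{1+e^{-1}}2\Big)^{n_j}\le e^{3\cdot4^j-n_j/3}\le\delta e^{-4^j}.
\]
If no stage fails, the final set is $D(f)$. Summing over $j$ gives $Q_{D(f)}(f)\ge1-\delta$.

Draw $\mathbf S$ with probabilities $Q_S(\bff)$, independently of the choices given $(\bD,\bth)$. Then $\PP(\mathbf S\ne\bD)\le\delta+\tau$. Finally, $\PP(\mathbf S=S,\by_t=y)=\E[Q_S(\bff)\bff(y)]$ is the mean of a known polynomial of degree at most $T$. \qed

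\subsection{Two Lemmas for the Lower Bounds}

The first lemma makes an unconsidered alternative look like a disliked one. The use of squares as nodes follows \v{S}palek (2008).

\begin{lem}\label{lem:pair}
Let $\eta\in(0,1)$ and let $M\ge29/\eta$ be an even integer. For every integer $k\ge1$, there are distributions $\nu_0,\nu_1$ on $\{0,1,\dots,Mk^2\}$ such that:
\begin{enumerate}
\item[(i)] their moments of order at most $k$ coincide;
\item[(ii)] $\nu_0(\{0\})\ge1-\eta$ and $\nu_1(\{0\})=0$;
\item[(iii)] $\int\lambda e^{\lambda/(4Mk)}d\nu_i\le25$ for $i=0,1$.
\end{enumerate}
\end{lem}

\begin{proof}
Take the nodes $\{1,M/2\}\cup\{Mj^2:1\le j\le k\}$. By Lagrange interpolation, $\psi(0)=\sum_\lambda\omega(\lambda)\psi(\lambda)$ for every $\psi$ of degree at most $k+1$, where $\omega(\lambda)=\prod_{\lambda'\ne\lambda}(1-\lambda/\lambda')^{-1}$ and $\lambda,\lambda'$ range over the nodes. Using $\prod(1-x_j)\ge1-\sum x_j$ for $x_j\in[0,1]$, we get
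\[
0<\omega(1)\le2,\qquad|\omega(M/2)|\le\frac{1}{(M/2-1)(1-\pi^2/12)}\le\frac{24}M.
\]
Next,
\[
\prod_{l\le k,\,l\ne j}\Big|1-\frac{j^2}{l^2}\Big|^{-1}=\frac{2(k!)^2}{(k-j)!(k+j)!}=2\prod_{l=1}^j\Big(1-\frac j{k+l}\Big)\le2e^{-j^2/(2k)},
\]
so that
\[
|\omega(Mj^2)|\le\frac{2e^{-j^2/(2k)}}{(Mj^2-1)(2j^2-1)}\le\frac{4e^{-j^2/(2k)}}{Mj^4}.
\]
Consider the signed measure with mass $1$ at zero and mass $-\omega(\lambda)$ at each node. Its positive and negative parts have equal total mass. That mass lies in $[1,1+29/M]$, because the node $1$ belongs to the negative part. Normalize the two parts to obtain $\nu_0$ and $\nu_1$. This gives (i) and (ii). The integral in (iii) is at most $2e^{1/32}+12e^{1/8}+4\sum_jj^{-2}<25$.
\end{proof}

We use this pair for many alternatives at once, as in Bun et al.\ (2020). Given $\eta$, let $M$ be the least admissible value in Lemma~\ref{lem:pair}. Fix $D_0$ with $|D_0|\le\kappa$, a subset $B\subset D_0$ of size $R$, and $y_0\in D_0\setminus B$. Let $1\le\rho\le R$ be an integer. Let $\pi_0,\pi_1$ be distributions on $\{0,1\}^B$ with the same marginal on every set of fewer than $\rho$ coordinates.

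For $i=0,1$, draw $\mathbf z\sim\pi_i$, and then draw $\bla^i_y\sim\nu_{\mathbf z_y}$ independently over $y\in B$. Put $\bD^i=D_0\setminus\{y\in B:\bla^i_y=0\}$. The indicator vector of $\bD^i\cap B$ is thus $\mathbf z$ with each zero turned into a one with probability at most $\eta$. A monomial of degree at most $\rho k$ has fewer than $\rho$ exponents above $k$. By Lemma~\ref{lem:pair}(i), its conditional mean given $\mathbf z$ depends on fewer than $\rho$ coordinates. Hence,
\begin{equation}\label{eq:match}
\E\psi(\bla^0)=\E\psi(\bla^1)\quad\text{for every polynomial $\psi$ of degree at most }\rho k.
\end{equation}

For a vector $\lambda$, let $f_\lambda$ equal $\eps\lambda_y$ on $B$, $\eps$ on $D_0\setminus(B\cup\{y_0\})$, and zero outside $D_0$. Choose $f_\lambda(y_0)$ so that the entries sum to one. Write $|\lambda|=\sum_y\lambda_y$. If all $\lambda_y\in\{0\}\cup[1,\infty)$ and $|\lambda|\le N/2$, then $f_\lambda\in\Delta$. The next lemma shows that draws with $|\lambda|>N/2$ do little harm.

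\begin{lem}\label{lem:lift}
Let $R\le\kappa/100$, $1\le T\le c_\eta\sqrt{\rho N}$, and $k=\lceil T/\rho\rceil$. Then, for every $\varphi$,
\[
W_T(\varphi)\ge|\E\varphi(\bD^0)-\E\varphi(\bD^1)|-2\eta.
\]
\end{lem}

\begin{proof}
Let $\gamma=1/(4Mk)$. For $c_\eta\le1$, we have $k\le kT\le T^2/\rho+T\le2c_\eta N$. Thus, for small enough $c_\eta$,
\[
16T/N\le\gamma/2,\qquad3e^{-\gamma N/8}\le\eta.
\]
By Lemma~\ref{lem:pair}(iii), $e^x\le1+xe^x$, and $R\le N/200$, we also have $\E e^{\gamma|\bla^i|}\le e^{25\gamma R}\le e^{\gamma N/8}$.

Let $P$ attain the minimum in Lemma~\ref{lem:dual}. Then $|P|\le2$ on $\Delta$. Take a vector $\lambda$ of nonnegative integers with $|\lambda|>N/2$, and let $\iota$ be the indicator vector of its support. Put $\lambda(x)=\iota+x(\lambda-\iota)$. For $0\le x\le N/(4|\lambda|)$, we have $|\lambda(x)|\le R+N/4\le N/2$, so $f_{\lambda(x)}\in\Delta$. Extrapolating to $x=1$ by \eqref{eq:cheb},
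\[
|P(f_\lambda)|\le2(16|\lambda|/N)^T\le2e^{\gamma|\lambda|/2}.
\]
On the event $|\bla^i|>N/2$, it follows that $|P(f_{\bla^i})-\varphi(\bD^i)|\le3e^{\gamma|\bla^i|-\gamma N/4}$. Off that event, the same difference is at most $W_T(\varphi)/2$. Therefore,
\[
|\E P(f_{\bla^i})-\E\varphi(\bD^i)|\le W_T(\varphi)/2+3e^{-\gamma N/8}\le W_T(\varphi)/2+\eta.
\]
Since $f_\lambda$ is affine in $\lambda$ and $T\le\rho k$, the two means of $P$ coincide by \eqref{eq:match}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:whole}}

\emph{Step 1: Upper bound.} Use the polynomials from the proof of Proposition~\ref{prop:search}. In every population, $q(S)=\E Q_S(\bff)$ is a distribution with $q(D)\ge\E[Q_D(\bff)\one(\bD=D)]$. That proof bounds the failure probability by $\delta\sum_{j\ge0}e^{-4^j}<\delta/2$, so $q$ is within $\delta/2$ of $m$. If $T$ is at least the degree of the $Q_S$, then $T$-equivalent populations share the same $q$. Hence, $W_T\le\delta$.

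\emph{Step 2: The last claim.} It is trivial for $T=0$. For $\kappa<6000$, it follows from Lemma~\ref{lem:one}(ii). Otherwise, take $|D_0|=\kappa$, $R=\lfloor\kappa/100\rfloor\ge60$, and $\rho=\lfloor R/10\rfloor$.

We use the Gilbert--Varshamov argument. View $\{0,1\}^B$ as a vector space over the field with two elements. Draw a uniform subspace $\mathcal C$ of dimension $\lfloor R/2\rfloor$ and an independent uniform vector $v$. A given nonzero vector lies in $\mathcal C^\perp$ with probability at most $2^{-(R-1)/2}$. The same bound holds for any given vector and the coset $v+\mathcal C$. At most $2^{0.47R}$ vectors have Hamming weight at most $R/10$. By the union bound, we can fix $\mathcal C$ and $v$ so that none of these vectors lies in $\mathcal C^\perp\setminus\{0\}$ or in $v+\mathcal C$.

Let $\pi_0$ and $\pi_1$ be uniform on $\mathcal C$ and $v+\mathcal C$. By the first property, both have uniform marginals on any $\rho$ coordinates. By the second, their supports are more than $R/10$ apart in Hamming distance. Let $\varphi(D)$ indicate that the indicator vector of $D\cap B$ is within distance $R/20$ of $\mathcal C$. By Markov's inequality, more than $R/20$ zeros of $\mathbf z$ are turned into ones with probability at most $20\eta$. Thus, for every $k$,
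\begin{equation}\label{eq:gap}
\E\varphi(\bD^0)-\E\varphi(\bD^1)\ge1-40\eta.
\end{equation}
Lemma~\ref{lem:lift} with $\eta=\delta/42$ gives $W_T\ge1-\delta$ for $T\le c_\delta\sqrt{\kappa N}$.

\emph{Step 3: Lower bound.} Step 2 with $\delta=1/4$ shows that $W_T\le1/2$ requires $T\ge c\sqrt{\kappa N}$. By Lemma~\ref{lem:one}(ii), $W_T\le\delta$ requires $T\ge L\sqrt N/4$. Averaging the two bounds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The next lemma turns a polynomial in consideration indicators into a polynomial in choice probabilities. It approximates the indicators at several levels of accuracy and shows that high accuracy is needed for only a few of them at a time. The idea is related to H{\o}yer et al.\ (2003) and Sherstov (2013).

\begin{lem}\label{lem:transfer}
Fix an integer $1\le r\le\kappa$ and $\delta\in(0,1/2]$, and let $\sigma=\sqrt r+L$. There is a linear map $p\mapsto P$ from multilinear polynomials of degree at most $r$ to polynomials of degree at most $K=\lceil C\sigma\sqrt N\rceil$ with the following property. If $f\in\Delta$ has support $D$ and $|p(1_S)|\le1$ for all $S\subseteq D$, then $|P(f)-p(1_D)|\le2\delta$.
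\end{lem}

\begin{proof}
Write $p(z)=\sum_{|A|\le r}p_A\prod_{y\in A}z_y$. By M\"obius inversion, $|p_A|\le2^r$ for $A\subseteq D$. By multilinearity, $|p(z)|\le1$ for all $z\in[0,1]^Y$ supported on $D$.

\emph{Step 1: Levels.} For $\ell\ge1$, let
\[
a_\ell=4\cdot2^\ell,\qquad J_\ell=\big\lfloor er\exp(-2^{\ell-1})+2^{-\ell}(L+\ell+1)\big\rfloor,
\]
and let $\bar\ell$ be the first $\ell$ with $J_\ell=0$. Define the entire functions $h_0=1$ and
\[
h_\ell(\lambda)=\prod_{j=1}^\ell\frac{\cos^2(a_j\sqrt{\lambda-1})}{\cosh^2a_j}.
\]
They satisfy $h_\ell(0)=1$. For $\lambda\ge1$ and $\ell\ge1$, we have $0\le h_{\ell+1}\le h_\ell\le e^{-a_\ell}$. Put $v_\ell=h_\ell-h_{\ell+1}$ for $0\le\ell<\bar\ell$, and $v_{\bar\ell}(\lambda)=h_{\bar\ell}(\lambda)\one(\lambda>0)$. All $v_\ell$ vanish at zero. On $[1,\infty)$ they sum to one, $v_0\ge1-e^{-8}$, and $0\le v_\ell\le e^{-a_\ell}$ for $\ell\ge1$.

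With $\lambda_y=Nf(y)$, define
\[
\Phi(x_1,\dots,x_{\bar\ell})=p\Big(\Big(v_0(\lambda_y)+\sum_{\ell=1}^{\bar\ell}x_\ell v_\ell(\lambda_y)\Big)_{y\in\Y}\Big).
\]
This polynomial has degree at most $r$, and $\Phi(1,\dots,1)=p(1_D)$. Let $I_\ell=[-e^{a_\ell/2},1]$. On $\prod_\ell I_\ell$, the argument of $p$ is supported on $D$ and lies in $[0,1]^Y$, because $e^{-8}+\sum_\ell e^{-a_\ell/2}<1$. Hence, $|\Phi|\le1$ on this box.

\emph{Step 2: Few factors of each level are needed.} Let $\psi$ have degree at most $r$ and satisfy $|\psi|\le1$ on $I_\ell$. Apply \eqref{eq:markov} on $[-e^{a_\ell/2},0]$. The coefficient of $x^j$ in $\psi$ is at most
\[
\frac{(4r^2e^{-a_\ell/2})^j}{(2j)!}\le\Big(\frac{er}{j\exp(2^\ell)}\Big)^{2j}
\]
in absolute value. For $j>J_\ell$, this is at most $\exp(-2^\ell j)$. Since $2^\ell(J_\ell+1)\ge L+\ell+1$, deleting all powers above $J_\ell$ changes $\psi(1)$ by at most $\delta_\ell=\delta e^{-\ell}/2$.

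Let $G(f)$ be the value at $(1,\dots,1)$ of $\Phi$ after deleting every monomial whose degree in some $x_\ell$ exceeds $J_\ell$. In the variable $x_\ell$, this operation is evaluation at one minus a linear functional of norm at most $\delta_\ell$, for the supremum norm on $I_\ell$. Evaluation has norm one. Applying a functional in one variable leaves a polynomial of degree at most $r$ in the others, and multiplies its bound by at most the norm of the functional. Expanding the product of these operations gives
\begin{equation}\label{eq:G}
|G(f)-p(1_D)|\le\prod_\ell(1+\delta_\ell)-1\le\delta.
\end{equation}
Explicitly,
\[
G(f)=\sum_{|A|\le r}p_A\sum_{(\ell_y)_{y\in A}}\prod_{y\in A}v_{\ell_y}(Nf(y)),
\]
where the inner sum is over assignments that use each level $\ell\ge1$ at most $J_\ell$ times. Since $J_{\bar\ell}=0$, the discontinuous function $v_{\bar\ell}$ does not appear. Thus, $G$ is entire in $f$ and linear in $p$.

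\emph{Step 3: Growth of $G$.} For $u,w\ge0$, we have $\lfloor u+w\rfloor\le2u+2w\one(w\ge1/2)$. So every assignment in $G$ satisfies
\[
\sum_{y\in A}4^{\ell_y}\le r+2er\sum_{\ell\ge1}4^\ell e^{-2^{\ell-1}}+2\sum_{\ell:\,2^\ell\le2(L+\ell+1)}2^\ell(L+\ell+1)\le C\sigma^2.
\]
The last inequality holds because $2^\ell\le C(L+1)$ in the final sum. By the Cauchy--Schwarz inequality, $\sum_y2^{\ell_y}\le C\sigma\sqrt r$. The number of assignments for a given $A$ is therefore at most
\[
e^{C\sigma\sqrt r}\Big(\sum_{\ell\ge0}e^{-2^\ell}\Big)^{|A|}\le e^{C\sigma\sqrt r}.
\]

For a power series $g$, let $\bar g$ be the series with coefficients replaced by their absolute values. The coefficients of $\cos(a\sqrt{\lambda-1})$ are dominated by those of $\cosh(a\sqrt{\lambda+1})$. For $\ell<\bar\ell$ and $\lambda\ge0$, this gives $\bar v_\ell(\lambda)\le2\exp(32\cdot2^\ell\sqrt{\lambda+1})$. Also, $\bar v_\ell(0)=0$. Let $z\ge0$ be supported on $D$. By the Cauchy--Schwarz inequality again,
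\[
\sum_{y\in A}2^{\ell_y}\sqrt{Nz(y)+1}\le C\sigma\sqrt{Nz(A)+r}.
\]
Collecting these bounds and using $r\le\sigma\sqrt r$,
\begin{equation}\label{eq:major}
\bar G(z)\le\sum_{A\subseteq D:\ p_A\ne0}\exp\Big(C\sigma\sqrt r+C\sigma\sqrt{Nz(A)}\Big).
\end{equation}

\emph{Step 4: Truncation.} The sum in \eqref{eq:major} has at most $(e\kappa/r)^r\le e^{2\sqrt{r\kappa}}$ terms. Since $f(A)\le1$ and $r\le\kappa\le N$, we obtain $\bar G(ef)\le e^{C\sigma\sqrt N}$. Let $P$ be the Taylor polynomial of $G$ at zero of total degree $K$. Then $|P(f)-G(f)|\le e^{-K}\bar G(ef)\le\delta$ if the constant in $K$ is large enough. Together with \eqref{eq:G}, this proves the lemma.
\end{proof}

To prove the theorem, let $p$ attain $\deg_\delta(\varphi)$. If $p$ is constant, Lemma~\ref{lem:dual} applies directly. Otherwise, apply Lemma~\ref{lem:transfer} to $p/2$ with accuracy $\delta/8$, and double the result. The polynomial obtained is within $3\delta/2$ of $\varphi(D(f))$ on $\Delta$. It has the stated degree because $\log(8/\delta)\le4L$. Lemma~\ref{lem:dual} completes the proof. \qed

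\subsection{Proof of Theorem~\ref{thm:set}}

\emph{Upper bound.} Write $\one(D=D_0)=\one(D_0\subseteq D)\one(D\subseteq D_0)$. Evaluate $Z_{k,a}$, with $a=1/(2|D_0|)$, at the fraction of $D_0$ that is missing from $D$. This fraction is affine in $1_D$. By \eqref{eq:Z}, the first factor has approximate degree at most $C_\delta\sqrt{|D_0|}$. By Theorem~\ref{thm:general} and Lemma~\ref{lem:dual}, it is within $3\delta/2$ on $\Delta$ of a polynomial in $f$ of degree at most $C_\delta|D_0|^{1/4}\sqrt N$. The second factor is within $\delta$ of $Z_{k,\eps}(f(\Y\setminus D_0))$ for some $k\le C_\delta\sqrt N$. The product of the two polynomials has error at most $4\delta$. Replace $\delta$ by $\delta/8$ and apply Lemma~\ref{lem:dual}.

\emph{Lower bound.} Let $\eta=1/10$, which fixes $M$. If $|D_0|<100M$, use Lemma~\ref{lem:one}(ii), removing one element from $D_0$ or, if $D_0$ is a singleton, adding one. Otherwise, let $R=\lfloor|D_0|/100\rfloor$ and $\rho=\lfloor\sqrt{R/M}\rfloor\ge1$.

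Define $\pi_i$ as follows. Draw a number $\mathbf w\le M\rho^2\le R$ from the distribution $\nu_i$ of Lemma~\ref{lem:pair} with $\rho$ in place of $k$. Then place $\mathbf w$ zeros uniformly at random in $B$. The probability that $j$ given coordinates are all zero is
\[
\frac{\E[\mathbf w(\mathbf w-1)\cdots(\mathbf w-j+1)]}{R(R-1)\cdots(R-j+1)}.
\]
For $j\le\rho$, it does not depend on $i$. By inclusion--exclusion, $\pi_0$ and $\pi_1$ have the same marginal on any $\rho$ coordinates.

Under $\pi_0$, there are no zeros with probability at least $1-\eta$, so $\PP(\bD^0=D_0)\ge1-\eta$. Under $\pi_1$, there is always a zero, so $\PP(\bD^1=D_0)\le\eta$. Lemma~\ref{lem:lift} gives $W_T(\varphi)\ge1-4\eta>1/2$ for $1\le T\le c\sqrt{\rho N}$, and $W_0(\varphi)=1$. Since $\rho\ge c\sqrt{|D_0|}$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

We use a halving argument in the spirit of Wigderson and Yehudayoff (2016). We claim that a multilinear polynomial with at most $q$ monomials, bounded in absolute value by one on $\{0,1\}^Y$, has coefficients of size at most $b(q)=(2q)^{\log_2q}$. This is clear for $q=1$.

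Let $q\ge2$. For each $y$, split the monomials according to whether they contain $z_y$. The two groups sum to $p|_{z_y=0}$ and $p-p|_{z_y=0}$, and both sums are bounded by $2$. Mark a group with at most $q/2$ members. By induction, the coefficients in a marked group have size at most $2b(q/2)$. Any two monomials are separated by some $y$, so at most one monomial is never marked. Evaluating $p$ at $(1,\dots,1)$ bounds its coefficient by $1+2(q-1)b(q/2)\le2qb(q/2)\le b(q)$. This proves the claim.

Apply it to $p(z)=\sum_D(m_\mu(D)-m_{\mu'}(D))\prod_{y\in D}z_y$, which has at most $2d$ monomials. By Lemma~\ref{lem:one}(i), $|p(1_S)|\le4e^{-2T\sqrt\eps}$ for all $S$. The total variation distance is thus at most $4d\,b(2d)e^{-2T\sqrt\eps}$, which is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

\emph{(i).} Retain the choice in period $t$ with probability $\underline w/w_t(\by_t)$, independently over time. Given $\bff=f$, the probability of choosing and retaining $y$ is $\underline wf(y)/\sum_{y'}w_t(y')f(y')$. Hence, each period is retained with probability at least $\underline w$. Given the retained periods, the retained choices are i.i.d.\ with distribution $f$. By Chernoff's bound, at least $T_0=\lfloor\underline wT/2\rfloor$ periods are retained with probability $g(f)\ge1-e^{-\underline wT/8}$.

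Let $P$ attain the minimum in Lemma~\ref{lem:dual} for $T_0$. Compute an unbiased estimator of $P(f)$ from the first $T_0$ retained choices, and report zero if there are too few. The mean of this statistic is determined by the distribution of observed choices. Its conditional mean $g(f)P(f)$ is within $W_{T_0}(\varphi)/2+e^{-\underline wT/8}$ of $\varphi(D(f))$. The claim follows.

\emph{(ii).} Use two alternatives, $y$ and $y'$, and let $F_s$ put mass $s$ on $y$. Then
\[
F_0=\frac{(1-\eps)F_\eps-\eps F_{1-\eps}}{1-2\eps}.
\]
Taking $T$-fold products writes $F_0^{\otimes T}$ as a signed mixture of choice distributions of admissible DMs who consider $y$. The weights sum to one, and their absolute values sum to $U=(1-2\eps)^{-T}$. Move the negative terms to the left side and divide by $(U+1)/2$. This gives two observationally equivalent mixtures. In one, everybody considers $y$. In the other, a share $2/(U+1)\ge1/U$ does not. \qed

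\subsection{Proof of Proposition~\ref{prop:ci}}

First let $p$ be multilinear of degree at most $r$, with $|p(1_S)|\le1$ for $|S|\le\kappa$. Let $T'=\lfloor T/2\rfloor$. The condition on $T$ ensures that $T'\ge2K$, with $K$ from Lemma~\ref{lem:transfer}. Condition on $\bff=f$, with support $D$.

As in the upper bound of Bun et al.\ (2020), we first set aside alternatives that are seen directly. Let $\mathbf S_0\subseteq D$ be the set chosen in the first $T'$ periods. Set $z_y=1$ in $p$ for $y\in\mathbf S_0$, and apply Lemma~\ref{lem:transfer} to the result. This gives a polynomial $P$ with $|P(f)-p(1_D)|\le2\delta$.

Let $\mathbf X(y)$ count the choices of $y$ in the next $T'$ periods. Define $\mathbf H_p$ by replacing each monomial $\prod_yf(y)^{k_y}$ of $P$, of total degree $k$, by its unbiased estimator $\prod_y(\mathbf X(y))_{k_y}/(T')_k$. Here $(x)_k$ is the falling factorial. Then $\mathbf H_p$ is linear in $p$, and
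\begin{equation}\label{eq:bias}
|\E[\mathbf H_p\mid\bff=f]-p(1_D)|\le2\delta.
\end{equation}

Since $(T')_k\ge(T'/2)^k$ for $k\le K$, we have $|\mathbf H_p|\le\bar G(2\mathbf X/T')$. The restricted polynomial has no monomial that meets $\mathbf S_0$. By \eqref{eq:major} and the inequality $u\sqrt x\le u^2+x/4$,
\[
|\mathbf H_p|\le e^{C\sigma^2(1+N/T)}\sum_{A\subseteq D,\ |A|\le r}\one(A\cap\mathbf S_0=\emptyset)\,e^{\mathbf X(A)/4}.
\]
Each summand has conditional second moment
\[
(1-f(A))^{T'}\big(1+(e^{1/2}-1)f(A)\big)^{T'}\le1.
\]
Minkowski's inequality then gives
\begin{equation}\label{eq:var}
\E\mathbf H_p^2\le(e\kappa/r)^{2r}e^{C\sigma^2(1+N/T)}.
\end{equation}

Finally, let $p$ attain $\deg_\delta(\varphi)$ and put $\mathbf H=2\mathbf H_{p/2}$, constructed with accuracy $\delta/8$. The two bounds follow from \eqref{eq:bias} and \eqref{eq:var}. Coverage follows from Chebyshev's inequality. \qed

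\subsection{Proof of Theorem~\ref{thm:est}}

\emph{Upper bound.} For nonempty $D$, let $p^D(z)=\prod_{y\in D}z_y\prod_{y\notin D}(1-z_y)$. Let $\hat m(D)$ be the sample mean of $\mathbf H_{p^D}$, constructed with $r=Y$ and accuracy $\delta/2$. This requires $T\ge C_\delta\sqrt{YN}$.

For any signs $s_D$, the polynomial $\sum_Ds_Dp^D$ is bounded by one on $\{0,1\}^Y$. By linearity and \eqref{eq:bias}, $\sum_D|\E\hat m(D)-m(D)|\le\delta$. By \eqref{eq:var}, each $\mathbf H_{p^D}$ has second moment at most $\exp(C'Y(1+N/T))$, where $C'$ depends only on $\delta$. If $T\ge2C'YN/\log n$, this is at most $e^{C'Y}\sqrt n$. Hence,
\[
\E\sum_D|\hat m(D)-m(D)|\le\delta+2^Ye^{C'Y/2}n^{-1/4}\le2\delta
\]
when $\log n\ge C_\delta Y$ for a large enough $C_\delta$.

\emph{Lower bound.} We may assume $\log n\ge Y$. Suppose some estimator has expected error at most $1/4$ in every population. Then $W_T\le1/2$, so $T\ge c_1\sqrt{YN}$ by Theorem~\ref{thm:whole}, for an absolute constant $c_1$. It remains to rule out $T\le c_2YN/\log n$ for a small absolute constant $c_2$.

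Let $\eta=1/400$, which fixes $M$, and let $D_0=\Y$. If $Y\ge6000$, take $R$, $\rho$, $\pi_0$, and $\pi_1$ from the proof of Theorem~\ref{thm:whole}. Otherwise, take $R=\rho=1$ and let $\pi_i$ be the point mass at $i$. In both cases, $\rho\ge cY$ and $R\le20\rho$. The distributions of $\bD^0$ and $\bD^1$ are at least $0.9$ apart in total variation, by \eqref{eq:gap} or by Lemma~\ref{lem:pair}(ii).

Set $k=\lceil(\log n)/\rho\rceil\le C(\log n)/Y$. The two bounds on $T$ give $\eps Tk\le Cc_2$ and $k\le(Cc_2/c_1)\sqrt{N/Y}$. Every realization $\lambda$ of $\bla^i$ has $|\lambda|\le RMk^2$. Thus, for small $c_2$,
\[
|\lambda|\le N/2,\qquad15\eps T|\lambda|\le\rho k.
\]
In particular, the distributions of $f_{\bla^0}$ and $f_{\bla^1}$ are populations.

Fix a set of choice sequences, and let $\psi(\lambda)$ be its probability under $f_\lambda$. This is a polynomial in $\lambda$. For complex $\zeta$ with $|\zeta|=e^2$,
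\[
|\psi(\zeta\lambda)|\le\Big(\sum_y|f_{\zeta\lambda}(y)|\Big)^T\le(1+2e^2\eps|\lambda|)^T\le e^{\rho k}.
\]
By Cauchy's estimate, the homogeneous part of $\psi$ of degree $j$ is at most $e^{\rho k-2j}$ in absolute value at $\lambda$. By \eqref{eq:match}, the parts with $j\le\rho k$ have equal means in the two populations. Therefore,
\[
|\E\psi(\bla^0)-\E\psi(\bla^1)|\le2\sum_{j>\rho k}e^{\rho k-2j}\le\frac{e^{-\rho k}}3\le\frac1{3n}.
\]
The two distributions of the full sample are thus within $1/3$ in total variation. By the triangle inequality, the expected errors of any estimator in the two populations sum to at least $0.9\cdot(1-1/3)=0.6$. One of them exceeds $1/4$, a contradiction. \qed

\end{document}
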